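# The size of local Lagrange footprints on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward, Narcowich and Ward conjectured that Lagrange functions on a graph are well approximated by local Lagrange functions with a small footprint. We determine how small the footprint can be for the kernel $(L^\dagger)^2$ on $N$-vertex graphs with bounded degree, edge weights within a factor of two, and no two unknown vertices adjacent. For a footprint of radius $K$, with $4\le K\le N/8$, the worst-case $\ell_p$ error has order exactly $N^{3/2+1/p}(\sqrt2-1)^K$. If the centers may be chosen freely among the known vertices, then $O(N^{1/p})$ kernels give any fixed accuracy. For $2\le p<\infty$, no smaller exponent is valid for all degree bounds. Without the restriction on the weights, approximation in $\ell_2$ can require a fixed fraction of all the kernels.

## 1 Introduction

Splines on graphs extend data from a set of known vertices to the remaining ones. Their Lagrange functions are well localized, but each is generally a combination of kernels centered throughout the graph. For computation, one would like a substitute that uses only a few kernels. The set of centers used by the substitute is called its footprint.

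Variational splines on graphs were introduced by Pesenson [9]. Ward, Narcowich and Ward [10] studied polyharmonic splines and proved, under a zeros assumption, that the Lagrange functions of the kernel $(L^\dagger)^2$ and their coefficients decay exponentially. They defined local Lagrange functions by keeping only the centers in a ball of radius $K$, and conjectured that a relatively small $K$ gives a good approximation [10, Conjecture 4.2]. They also proposed working out, on graphs, the constant that governs the size of the footprint.

The model for this conjecture is the continuous theory. On the sphere, $O((\log N)^2)$ kernels suffice for $N$ quasi-uniform centers [5], and there are related results on Euclidean regions [8]. On graphs, the closest earlier work is [6], which proves exponential error estimates for functions that are computed on a neighborhood and extended by zero. Those functions need not be splines with centers at the known vertices, so they do not settle the conjecture. The local schemes of [7] are also of a different kind, since they solve a separate problem for each evaluation point. We know of no earlier lower bounds for footprints on graphs.

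We consider the kernel $(L^\dagger)^2$ on the graphs proposed for machine learning in [10, Proposition 3.4]. These have bounded degree, weights within a factor of two, and no edges between unknown vertices. Our first result, Theorem 3.3, gives the footprint constant for this class. The radius needed to guarantee a fixed accuracy in $\ell_p$ is
$$
K=\frac{3/2+1/p}{\log(1+\sqrt2)}\,\log N+O(1).
$$
Thus the conjecture holds for this class if "small" means a logarithmic radius. However, the error can tend to infinity while the footprint contains almost every vertex, even on planar graphs of maximum degree three.

One might hope to do better by adding a few distant centers, as is done for radial basis functions in [1]. Our main result, Theorem 4.5, limits all such strategies. With the best choice of $n$ known centers and the best coefficients, the $\ell_p$ error is $O(N^{1/p}/n)$. For every $\delta>0$ and $2\le p<\infty$, there are trees in the class, with degree bounded in terms of $\delta$, on which an error below $1/2$ requires at least $N^{1/p-\delta}$ centers. In $\ell_2$, the polylogarithmic count of the continuous theory is therefore replaced by a square root.

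The rest of this section fixes notation. Section 2 collects properties of the full Lagrange functions. Section 3 treats footprints that are balls, and Section 4 treats arbitrary footprints. The examples in Section 5 show that the hypotheses on the weights and on the unknown vertices are both needed. Section 6 discusses what remains open.

### 1.1 Setting

Let $\mathcal G$ be a finite connected graph with vertex set $\mathcal V$, $N\ge2$ vertices, and positive edge weights $w$. Let $A$ be its weighted adjacency matrix, $d(x)=\sum_y w(x,y)$, and $D=\operatorname{diag}(d)$. The normalized Laplacian is $L=D^{-1/2}(D-A)D^{-1/2}$, and $\Lambda_0$ spans its kernel.

The vertices are divided into a set $X$ of *known* vertices and a set $U$ of *unknown* vertices. We fix $o\in X$ and write $e_o$ for its indicator function. Distance is the number of edges in a shortest path, and $B(K)$ is the closed ball about $o$ of integer radius $K$. The norms $\|\cdot\|_p$ are unweighted. Throughout,
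$$\gamma=\sqrt2-1 .$$

**Definition 1.1.** The class $\mathcal C_M$ consists of the triples $(\mathcal G,X,o)$ in which every vertex has at most $M$ neighbors, all edge weights lie in $[1,2]$, and no two vertices of $U$ are adjacent.

After rescaling the weights, these are the hypotheses of [10, Proposition 3.4]. That paper gives an edge the length $1/w\le1$, so its ball of radius $K$ contains $B(K)$. Our upper bound in Section 3 applies to either ball, and the examples there have unit weights.

The letters $c,C$ denote positive constants that may change from line to line. Subscripts indicate their dependence on parameters.

### 1.2 Background: Spline spaces

Let $\Phi(\cdot,y)$ be the column of $(L^\dagger)^2$ indexed by $y$, where $L^\dagger$ is the pseudo-inverse. As in [10], the splines with centers in $Y\subset X$ form the space
$$
S(Y)=\Big\{a\Lambda_0+\sum_{y\in Y}\beta_y\Phi(\cdot,y)\ :\ \sum_{y\in Y}\beta_y\Lambda_0(y)=0\Big\}
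=\{s: L^2s=0\text{ off }Y\}.
$$
The second description holds because $L^2(L^\dagger)^2$ is the orthogonal projection onto $\Lambda_0^\perp$.

If $o\in Y$, there is a unique $\chi_Y\in S(Y)$ that equals $e_o$ on $Y$. Indeed, the conditions form a square linear system. A solution $s$ of the homogeneous system has $\|Ls\|_2^2=s^TL^2s=0$ and $s(o)=0$, so $s=0$. The *Lagrange function* and the *local Lagrange function* of [10] are
$$\chi=\chi_X,\qquad \bar\chi_K=\chi_{X\cap B(K)}.$$

## 2 Properties of the Lagrange functions

### 2.1 A change of variables

Put $P=D^{-1}A$ and $\Delta=I-P$. The substitution $s=d(o)^{-1/2}D^{1/2}u$ turns $L$ into $\Delta$ and preserves zero sets and the value at $o$. It turns the $\ell_2$ inner product into
$$\langle f,g\rangle=d(o)^{-1}\sum_x d(x)f(x)g(x),$$
whose norm we write as $\|\cdot\|$. For this inner product, $P$ is a self-adjoint contraction and $\|e_o\|=1$.

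On $\mathcal C_M$, the substitution changes each $\ell_p$ norm by a factor of at most $\sqrt{2M}$. All proofs below use the new variables, and we keep the names $\chi$, $\chi_Y$ and $S(Y)$.

Suppose that removing an edge $xy$ disconnects the graph, and let $\mathcal T$ be the component containing $y$. The contributions of edges inside $\mathcal T$ cancel, so
$$
w(x,y)\big(f(y)-f(x)\big)=\sum_{z\in\mathcal T}d(z)\Delta f(z). \tag{1}
$$
In particular, if $u\in S(Y)$ and $\mathcal T$ is a tree disjoint from $Y$, then $\Delta u$ is constant on $\mathcal T\cup\{x\}$.

### 2.2 Decay and summability

Assume that no two unknown vertices are adjacent. Let $Q=P_{UX}P_{XU}$, acting on functions supported in $U$. It is self-adjoint with spectrum in $[0,1]$, and it enlarges supports by at most two steps. If $f$ vanishes on $X$, then
$$
\Delta f=f\quad\text{and}\quad \Delta^2f=(I+Q)f\qquad\text{on }U. \tag{2}
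$$

The next lemma is the polynomial approximation argument of Demko, Moss and Smith [3].

**Lemma 2.1.** *For each $m\ge1$, there is a polynomial $r_m$ of degree $m-1$ such that $\|I-r_m(Q)(I+Q)\|\le2\gamma^{2m}$.*

*Proof.* Define $r_m$ by $1-(1+t)r_m(t)=T_m(1-2t)/T_m(3)$, where $T_m$ is the Chebyshev polynomial. The numerator is bounded by one on $[0,1]$, and $T_m(3)\ge\frac12\gamma^{-2m}$. ∎

**Proposition 2.2.** *If no two unknown vertices are adjacent, then $\|\chi\|\le5$. On $\mathcal C_M$, we also have*
$$|\chi(x)|\le C_M\gamma^{\operatorname{dist}(x,o)},\qquad \|\chi\|_1\le C_M .$$

*Proof.* Write $\chi=e_o+f$. By (2), $(I+Q)f=b$, where $b=-(\Delta^2e_o)|_U$ is supported in $B(2)$ and $\|b\|\le4$. Hence $\|f\|\le4$.

Since $r_m(Q)b$ is supported in $B(2m)$, the restriction of $f$ to the complement of $B(2m)$ has norm at most $8\gamma^{2m}$. This gives the pointwise bound.

On $\mathcal C_M$, every nonzero entry of $P$ is at least $\kappa=1/(2M)$. Thus $Q(x,x)=\sum_yP(x,y)P(y,x)\ge\kappa$. The matrix $Q-\kappa I$ has nonnegative entries and row sums at most $1-\kappa$. By self-adjointness, it has norm at most $1-\kappa$ for the norm $\sum_x d(x)|f(x)|$. Writing $I+Q=(1+\kappa)I+(Q-\kappa I)$, we obtain
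$$2\kappa\sum_x d(x)|f(x)|\le\sum_x d(x)|b(x)|\le C_M.\qquad∎$$

## 3 Local Lagrange functions on balls

### 3.1 The error in the native semi-norm

In the semi-norm $\|Ls\|_2=\|\Delta u\|$, the conjecture holds with no dependence on the size, degree or weights of the graph.

**Lemma 3.1.** *Suppose that no two unknown vertices are adjacent and that $X\cap B(K)\subset Y\subset X$. Then*
$$\|\Delta(\chi-\chi_Y)\|\le8\gamma^{K-4}.$$

*Proof.* Let $g=\chi-\chi_Y$. It vanishes on $Y$, so $\langle g,\Delta^2\chi_Y\rangle=0$. Also, $\Delta^2g$ is supported in $X$, where $\chi=e_o$. Therefore
$$
\|\Delta g\|^2=\langle\Delta^2g,\chi\rangle=\langle\Delta g,\Delta e_o\rangle=\langle g,\Delta^2e_o\rangle. \tag{3}
$$
This gives $\|\Delta g\|\le2$, which settles the case $K\le4$.

For $K\ge5$, let $f=g1_{B(K-1)}$. This function is supported in $U$. At a vertex of $U\cap B(K-1)$, all neighbors are zeros of $g$, so $\Delta g=g$ there. Hence $\|f\|\le\|\Delta g\|$.

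On $U\cap B(K-3)$ we have $(I+Q)f=\Delta^2g=0$. With $m=\lfloor(K-3)/2\rfloor$, it follows that $r_m(Q)(I+Q)f$ vanishes on $B(2)$. Lemma 2.1 now gives
$$\|g1_{B(2)}\|\le2\gamma^{K-4}\|\Delta g\|.$$
The last expression in (3) is at most $4\|g1_{B(2)}\|$, and the result follows. ∎

By Lemma A.1, passing from this semi-norm to the maximum norm costs at most a factor $C_MN^{3/2}$. We next show that both steps can be sharp on the same graph.

### 3.2 A ladder graph

The example consists of two long paths, joined at one end and by a short ladder just outside the footprint. The ladder reduces the odd part of $\Delta\bar\chi_K$ by a factor of order $\sqrt N$. This allows a fixed share of the error's energy to spread over the long paths.

**Proposition 3.2.** *For integers $K,R\ge4$, there is an unweighted planar example in $\mathcal C_3$, with at most $2(K+2R+1)$ vertices, for which*
$$\|\chi-\bar\chi_K\|_p\ge cR^{3/2+1/p}\gamma^K,\qquad 1\le p\le\infty.$$

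*Proof.* Define $t_0=1$, $t_1=3$ and $t_{i+1}=4t_i-t_{i-1}$, so that $3t_i\le t_{i+1}\le4t_i$. Let $\ell$ be the least index with $t_\ell\ge\sqrt R$. Then $1\le\ell\le R$ and $t_\ell\le4\sqrt R$. Put $J=K+\ell+R$.

Take two paths $a_0,\dots,a_J$ and $b_0,\dots,b_J$. Add the rung $a_jb_j$ for $j=0$ and for $K<j\le K+\ell$. Let $o=a_0$ and
$$U=\{a_j,b_j:\ 1\le j\le K,\ j\equiv K \pmod 2\}.$$
The footprint $Y=X\cap B(K)$ consists of the known vertices of index at most $K-1$. It is invariant under the reflection $\tau$ that exchanges the paths. Hence
$$g=\bar\chi_K-\bar\chi_K\circ\tau$$
belongs to $S(Y)$ and is odd under $\tau$. Set $v=\Delta g$, and write $f_j=f(a_j)$ for any odd function $f$. Then $g_0=1$, and $g_j=0$ at the other known indices below $K$.

We first solve outside the footprint. For odd $f$ and $j\ge K$,
$$
d(a_j)(\Delta f)_j=
\begin{cases}
4f_j-f_{j-1}-f_{j+1},&K<j\le K+\ell,\\
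f_J-f_{J-1},&j=J,\\
2f_j-f_{j-1}-f_{j+1},&\text{otherwise.}
\end{cases}
$$
Solving backwards from $J$, the sequences on $K-1\le j\le J$ for which all these expressions vanish are the multiples of
$$
\phi_j=1\ \ (j\ge K+\ell),\qquad \phi_{K+\ell-i}=t_i\ \ (0\le i\le\ell),\qquad \phi_{K-1}=2t_\ell-t_{\ell-1}.
$$
Let $\psi=\phi/\phi_{K-1}$. Since $t_\ell\le\phi_{K-1}\le2t_\ell$,
$$
\psi_J\ge\frac1{8\sqrt R},\qquad
E:=\sum_{j=K}^Jd(a_j)\psi_j^2\le\frac{2R+\frac{27}{8}t_\ell^2}{t_\ell^2}<6 .
$$
As $\Delta v=0$ off $Y$, we have $v_j=\xi\psi_j$ for $j\ge K-1$, where $\xi=v_{K-1}$.

Next we bound $|\xi|$ from below. Summation by parts and $g_{K-1}=0$ give
$$\xi E=\sum_{j=K}^Jd(a_j)\psi_j(\Delta g)_j=g_K\psi_{K-1}-g_{K-1}\psi_K=g_K .$$
Since $\xi=-(g_{K-2}+g_K)/2$, both $|g_K|$ and $|g_{K-2}|$ are at most $8|\xi|$.

At an unknown index $2\le j\le K-2$, the equation $\Delta^2g=0$ reads
$$g_{j-2}+6g_j+g_{j+2}=0.$$
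The characteristic roots are $-\gamma^{2}$ and $-\gamma^{-2}$. Thus $|g_j|\le C\gamma^{-K}|\xi|$ whenever $0\le j\le K$ and $j\equiv K\pmod 2$. If $K$ is even, we use $g_0=1$. If $K$ is odd, we use the equation at $a_1$, which is $6g_1+g_3=5$. In either case, $|\xi|\ge c\gamma^K$.

Finally, the sequence $g_{K+\ell+i}$, $0\le i\le R$, has constant second difference $-2\xi\psi_J$. By Lemma A.2,
$$\frac1R\sum_{i=1}^R|g_{K+\ell+i}|\ge c|\xi|\psi_JR^2\ge c\gamma^KR^{3/2}.$$
The vertices with these indices are known, so $\chi$ vanishes on them. Hölder's inequality completes the proof. ∎

Let $\mathcal E_p(N,K)$ be the supremum of $\|\chi-\bar\chi_K\|_p$ over the members of $\mathcal C_M$ with at most $N$ vertices.

**Theorem 3.3.** *For $M\ge3$, $1\le p\le\infty$ and $4\le K\le N/8$,*
$$c\,N^{3/2+1/p}\gamma^K\le\mathcal E_p(N,K)\le C_MN^{3/2+1/p}\gamma^K .$$
*The upper bound holds for every $K\ge0$ and every footprint $Y$ with $X\cap B(K)\subset Y\subset X$.*

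*Proof.* For the upper bound, combine Lemma 3.1, Lemma A.1 and $\|g\|_p\le N^{1/p}\|g\|_\infty$. For the lower bound, take $R=\lfloor N/8\rfloor$ in Proposition 3.2. ∎

For fixed $\varepsilon>0$ and large $N$, the least radius $K\ge4$ that guarantees error at most $\varepsilon$ is therefore
$$\frac{(3/2+1/p)\log N+\log(1/\varepsilon)}{\log(1+\sqrt2)}+O_M(1).$$
A ball can contain nearly the whole graph before it reaches this radius.

**Corollary 3.4.** *There is a sequence of unweighted planar examples in $\mathcal C_3$, with radii $K$, such that the footprint contains all but $O(N^{0.85})$ vertices and $\|\chi-\bar\chi_K\|_\infty\to\infty$.*

*Proof.* Take $K$ even and $R=\lceil1.8^K\rceil$ in the construction above. Join each of $a_0,b_0$ to the root of its own complete binary tree of height $K-2$, all of whose vertices are known. These trees lie in $B(K)$. Now $N$ has order $2^K$, while $O(1.8^K)=O(N^{0.85})$ vertices lie outside the footprint.

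The reflection is still a symmetry. For even $K$, the proof of Proposition 3.2 used $\Delta g$ only at positive indices, so it applies unchanged. The error is at least $c(1.8^{3/2}\gamma)^K$. This tends to infinity because $1.8^3=5.832>3+2\sqrt2=\gamma^{-2}$. ∎

Most of the centers in this example are wasted on the binary trees. We now allow the footprint to adapt to the graph.

## 4 Arbitrary footprints

Define the error of best approximation by $n$ kernels as
$$\sigma_n(\chi)_p=\inf\{\|\chi-s\|_p:\ s\in S(Y),\ Y\subset X,\ |Y|\le n\}.$$
No interpolation conditions are imposed on $s$. Lower bounds for $\sigma_n$ therefore apply to both the local and the truncated Lagrange functions of [10].

### 4.1 A modified local Lagrange function

At a discarded known vertex, $\bar\chi_K$ satisfies $\Delta^2u=0$. We obtain a better estimate by requiring $\Delta u=0$ there. The Laplacian of the approximant is then locally supported, in the spirit of the differenced kernels of Dyn, Levin and Rippa [4].

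**Definition 4.1.** For $o\in Z\subset X$, let $\hat\chi_Z$ be the solution of
$$u=e_o\ \text{ on }Z,\qquad \Delta u=0\ \text{ on }X\setminus Z,\qquad \Delta^2u=0\ \text{ on }U.$$

This is a square system. Its unique solvability on $\mathcal C_M$ follows from the case $t=0$ of the next lemma. Let $W$ be the set of unknown vertices with a neighbor in $Z$.

**Lemma 4.2.** *On $\mathcal C_M$, suppose that $f=0$ on $Z$, $\Delta f=0$ on $X\setminus Z$, $\Delta^2f=0$ on $U\setminus W$, and $|\Delta^2f|\le t$ on $W$, where $t\ge0$. Then $\|f\|_\infty\le2M^2t$.*

*Proof.* All neighbors of a vertex of $U\setminus W$ lie in $X\setminus Z$, so $\Delta f=\Delta^2f=0$ at that vertex. Thus $f$ is harmonic off $Z\cup W$. If $\mu=\|f\|_\infty>0$, the maximum principle shows that $\mu$ is attained at some $x\in W$. We may assume $f(x)=\mu$. Then
$$\Delta^2f(x)=\mu-\sum_{y\in X\setminus Z}P(x,y)f(y)+\sum_{z\in Z}P(x,z)Pf(z).$$
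For a neighbor $z$ of $x$, we have $Pf(z)\ge-\mu+2\kappa\mu$, where $\kappa=1/(2M)$. Consequently,
$$t\ge2\kappa\mu\sum_{z\in Z}P(x,z)\ge2\kappa^2\mu.\qquad∎$$

The first sentence of this proof also shows that $\Delta\hat\chi_Z$ is supported in $Z\cup W$. Hence $\hat\chi_Z$ is a spline whose centers are known vertices within distance two of $Z$.

**Proposition 4.3.** *On $\mathcal C_M$, for $K,n\ge1$,*
$$\|\chi-\hat\chi_{X\cap B(K)}\|_\infty\le C_M\gamma^K,\qquad \sigma_n(\chi)_\infty\le C_M/n .$$

*Proof.* For $t>0$, let $F=\{o\}\cup\{x:|\chi(x)|>t\}$. Suppose $Z$ contains every known vertex within distance one of $F$. Set $\chi_0=\chi1_F$ and $f=\hat\chi_Z-\chi_0$. Then $f=0$ on $Z$ and $\Delta f=0$ on $X\setminus Z$. On $U$,
$$\Delta^2f=-\Delta^2\chi_0=\Delta^2(\chi-\chi_0).$$
This is bounded by $4t$, and it vanishes at distance greater than two from $F$. An unknown vertex within distance two of $F$ has a neighbor within distance one of $F$. That neighbor is known, so the vertex lies in $W$. Lemma 4.2 gives
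$$\|\chi-\hat\chi_Z\|_\infty\le(1+8M^2)t .$$

For the first estimate, Proposition 2.2 lets us take $t=C_M\gamma^K$ with $F\subset B(K-1)$.

For the second, take the smallest admissible $Z$. Since $\|\chi\|_1\le C_M$, the number of centers is at most $(M+1)^3|F|\le C_M(1+1/t)$. Choose $t=2C_M/n$ if $n\ge2C_M$. For smaller $n$, use the zero function. ∎

Thus the factor $N^{3/2}$ in Theorem 3.3 can be removed by changing the construction. We now show that the remaining factor $N^{1/p}$ cannot be removed when $p\ge2$.

### 4.2 A lower estimate on trees

Let $q\ge8$ be a multiple of four, let $k>l\ge1$, and put $R=q^{k-l}$. Start with the complete $q$-ary tree of height $k$ rooted at $o$, which we call the *core*. At each leaf, attach a path of $R$ new vertices, called its *tail*. All weights are one.

The root and all tail vertices are known. A known core vertex of positive height has $q/2$ known and $q/2$ unknown children. All children of an unknown vertex are known. This tree belongs to $\mathcal C_{q+1}$, and its number of vertices $N_0$ satisfies
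$$q^{2k-l}\le N_0\le2q^{2k-l}.$$

Write $\operatorname{ht}(x)$ for the height of a core vertex above the leaves of the core. Write $\mathcal T_x$ for the subtree consisting of $x$ and its descendants, including tails.

The idea is that one known branch and one unknown branch below a known vertex determine both $u$ and $\Delta u$ at that vertex. We are free to choose branches that contain few centers. Repeating this leads mostly to tails without centers, where a spline is a quadratic polynomial and cannot decay quickly.

**Lemma 4.4.** *If $Y\subset X$, $|Y|<(q/4)^l$ and $u\in S(Y)$, then*
$$|u(o)|\le C_q(36q)^l\Big(N_0^{-1/2}\|u-\chi\|_2+q^{-k}\Big).$$

*Proof.* Put $v=\Delta u$ and
$$\theta(x)=|u(x)|+1_X(x)|v(x)|.$$
Let $\mathcal B$ be the set of core vertices $x$ of height zero or one for which $\mathcal T_x$ meets $Y$. Then $|\mathcal B|\le2|Y|\le2q^l$.

Define $\omega=|u|/R$ on the tails, $\omega=\theta$ on $\mathcal B$, and $\omega=0$ elsewhere. For core vertices, set
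$$\bar\omega(x)=q^{-\operatorname{ht}(x)}\sum_{z\in\mathcal T_x}\omega(z).$$
If $\operatorname{ht}(x)\ge1$, then
$$\sum_{y\text{ child of }x}\bar\omega(y)\le q\,\bar\omega(x). \tag{4}$$

We claim that there is $C_0\ge q$, depending only on $q$, such that for every integer $i\ge0$ and every core vertex $x$,
$$
|\mathcal T_x\cap Y|<(q/4)^i\ \text{ and }\ q^{\operatorname{ht}(x)}\le q^iR
\quad\Longrightarrow\quad \theta(x)\le C_0(36q)^i\,\bar\omega(x). \tag{5}
$$

Suppose first that $i=0$. Then $\mathcal T_x$ contains no center, so $v$ has a constant value $\xi$ on it. For a core vertex $y$, the sum of the degrees in $\mathcal T_y$ is at most $4q^{\operatorname{ht}(y)}R$. Applying (1) along the path from $x$ to a core leaf $z\in\mathcal T_x$ gives
$$|u(x)-u(z)|\le4|\xi|q^{\operatorname{ht}(x)}R\le4|\xi|R^2 .$$
On $z$ and its tail, $u$ is a quadratic with second difference $-2\xi$. Lemma A.2 yields $|u(z)|+|\xi|R^2\le C\bar\omega(z)$. Hence $\theta(x)\le C_0\bar\omega(z)$ for a suitable $C_0$. Averaging over $z$ proves (5) for $i=0$.

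Now let $i\ge1$, and assume (5) for $i-1$. If $\operatorname{ht}(x)\le1$, then either the case $i=0$ applies, since $q\le R$, or $x\in\mathcal B$ and $\theta(x)\le q\bar\omega(x)$. We may therefore assume $\operatorname{ht}(x)\ge2$.

For a child $y$ of $x$, let $z$ range over the children of $y$ and put
$$\Theta(y)=(q+1)\theta(y)+\sum_z\theta(z).$$
If $y$ is known, the identity $Pu=u-v$ at $y$ gives
$$|u(x)|=\Big|(q+1)(u-v)(y)-\sum_zu(z)\Big|\le\Theta(y). \tag{6}$$
If $y$ is unknown, then $Pv(y)=v(y)$, so $P(u+v)(y)=u(y)$. All the vertices $z$ are then known, and
$$|(u+v)(x)|=\Big|(q+1)u(y)-\sum_z(u+v)(z)\Big|\le\Theta(y). \tag{7}$$

Call $y$ *light* if $|\mathcal T_y\cap Y|<(q/4)^{i-1}$. The induction hypothesis applies to a light $y$ and to each of its children. Together with (4), it gives
$$\Theta(y)\le(2q+1)C_0(36q)^{i-1}\bar\omega(y).$$

Fewer than $q/4$ children of $x$ fail to be light. Thus $x$ has at least $q/4$ light known children, and by (4) one of them, $y$, satisfies $\bar\omega(y)\le4\bar\omega(x)$. If $x$ is known, it likewise has a light unknown child $y'$ with $\bar\omega(y')\le4\bar\omega(x)$.

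By (6) and (7), $\theta(x)\le\Theta(y)$ when $x$ is unknown, and $\theta(x)\le2\Theta(y)+\Theta(y')$ when $x$ is known. Since $12(2q+1)\le36q$, this proves (5).

Apply (5) with $x=o$ and $i=l$. It remains to bound $\bar\omega(o)$. The tails have $q^kR$ vertices and $\chi$ vanishes on them, so their contribution is at most
$$(q^kR)^{-1/2}\|u-\chi\|_2 .$$
On $\mathcal B$, write $u=(u-\chi)+\chi$. The Cauchy–Schwarz inequality and Proposition 2.2 give
$$q^{-k}\sum_{x\in\mathcal B}\theta(x)\le C_q\,q^{-k}\big(q^{l/2}\|u-\chi\|_2+1\big).$$
Finally, $q^{l/2-k}=(q^kR)^{-1/2}\le\sqrt2\,N_0^{-1/2}$. ∎

We can now state the main result.

**Theorem 4.5.**

(a) *For every member of $\mathcal C_M$ with at most $N$ vertices, every $n\ge1$ and every $1\le p\le\infty$,*
$$\sigma_n(\chi)_p\le C_M\min\Big\{1,\frac{N^{1/p}}{n}\Big\}.$$

(b) *For every $\delta>0$, there are $M$ and $c_\delta>0$ with the following property. Whenever $n\ge1$ and $n^{1+\delta}\le c_\delta N$, there is an unweighted tree in $\mathcal C_M$, with at most $N$ vertices, for which*
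$$\sigma_n(\chi)_p\ge\min\Big\{\frac12,\ c_\delta\frac{N^{1/p}}{n^{1+\delta}}\Big\}\qquad\text{for all }2\le p\le\infty .$$

*Proof.* Part (a) follows from Proposition 4.3 and the bound $\|\chi\|_p\le\|\chi\|_1\le C_M$.

For (b), choose a multiple $q$ of four so large that $36^2q\le(q/4)^{1+\delta}$, and let $M=q+1$. Let $l$ be the least integer with $(q/4)^l>n$. Then
$$(36^2q)^l\le(qn)^{1+\delta}.$$
Let $k$ be the largest integer with $2q^{2k-l}\le N$. Since $q^{2k-l}>N/(2q^2)$,
$$\big((36q)^lq^{-k}\big)^2=\frac{(36^2q)^l}{q^{2k-l}}\le\frac{2q^2(qn)^{1+\delta}}N .$$
For sufficiently small $c_\delta$, this ensures that $k>l$ and that the term $C_q(36q)^lq^{-k}$ in Lemma 4.4 is at most $1/4$. The corresponding tree has $N/(2q^2)\le N_0\le N$ vertices.

Let $u$ be a spline on this tree with at most $n$ centers. If $|u(o)|\le1/2$, the error at $o$ is at least $1/2$. Otherwise, Lemma 4.4 and Hölder's inequality give
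$$\tfrac14\le C_\delta\, n^{1+\delta}N_0^{-1/2}\|u-\chi\|_2\le C_\delta\, n^{1+\delta}N_0^{-1/p}\|u-\chi\|_p .$$
Decreasing $c_\delta$ if necessary proves (b). ∎

## 5 Examples

We now show that Theorem 4.5(a) fails if the weights are unrestricted, or if unknown vertices may be adjacent.

### 5.1 Unrestricted weights

The decay theorem of [10] rests on its Assumption 3.2, which bounds a function vanishing on $X$ locally by its Laplacian. If no two unknown vertices are adjacent, then (2) shows that this assumption holds with constant one, whatever the weights. Even so, a fixed fraction of all the kernels may be needed.

**Theorem 5.1.** *For every $k\ge2$, there is a weighted graph with $N=20k+2$ vertices, maximum degree at most five, and no adjacent unknown vertices, with the following property. If $Y\subset X$, $s\in S(Y)$ and $\|\chi-s\|_2\le1/2$, then $|Y|\ge k$.*

*Proof.* Let $\varepsilon>0$ be small, and put $w_1=1$ and $w_{j+1}=(\varepsilon w_j)^2$. Level zero consists of two known vertices $o,o'$. For $1\le j\le k$, level $j$ consists of known vertices $y_j^\pm$ and unknown vertices $z_j^\pm$. The edges are as follows.

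- The edges $oy_1^+$, $o'y_1^-$ and $o'z_1^\pm$ have weight one.
- For $1\le j<k$, the edges $y_j^\pm y_{j+1}^\pm$, $z_j^\pm y_{j+1}^\pm$ and $y_j^\mp z_{j+1}^\pm$ have weights $2w_{j+1}$, $\gamma w_{j+1}$ and $w_{j+1}$, respectively.
- Each vertex of level $j\ge1$ carries a tail of four new known vertices, with successive edge weights $w_{j+1},\varepsilon^{-2},w_{j+1},\varepsilon^{-2}$.

Let $u\in S(Y)$ satisfy $\|u-\chi\|\le1/2$, and put $v=\Delta u$. By Proposition 2.2, $\|u\|\le6$ and $\|v\|\le12$. Since $d(o)=1$ and $d(o')=3$, we have $u(o)-u(o')\ge1/5$. All $O$-constants below are absolute.

For $x$ in level $j\ge1$, let $P_-f(x)$ be the weighted average of $f$ over the neighbors of $x$ in level $j-1$. Those edges have total weight at least $w_j$, so $|P_-f(x)|\le w_j^{-1/2}\|f\|$. There are at most three other edges $xt$. Each has weight at most $2w_{j+1}$, and $|f(t)|\le w(x,t)^{-1/2}\|f\|$. Summing over these edges gives
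$$|Pf(x)-P_-f(x)|\le\frac1{w_j}\sum_tw(x,t)\big(|f(t)|+|P_-f(x)|\big)\le C\varepsilon\|f\|.$$
Hence
$$u-v=P_-u+O(\varepsilon)\ \text{ at }y_j^\pm,\qquad u=P_-(u+v)+O(\varepsilon)\ \text{ at }z_j^\pm .$$

Write $[f](y_j)=f(y_j^+)-f(y_j^-)$, and similarly for $z_j$. Define
$$\lambda_j=[u-v](y_j)+\gamma[u](z_j).$$
Then $\lambda_1=u(o)-u(o')+O(\varepsilon)$. Since $2+\gamma=1/\gamma$,
$$\lambda_{j+1}=\gamma\big(2[u](y_j)+\gamma[u](z_j)\big)-\gamma[u+v](y_j)+O(\varepsilon)=\gamma\lambda_j+O(\varepsilon).$$
Therefore
$$\lambda_j\ge\gamma^k/5-O(\varepsilon),\qquad1\le j\le k. \tag{8}$$

Suppose the tail $t_1,\dots,t_4$ at a vertex $x$ of level $j$ contains no center. Then $v$ has a constant value $\xi$ on $x$ and its tail. With $a=\varepsilon^{-2}/w_{j+1}$, identity (1) gives
$$u(t_3)-u(t_2)=(1+2a)\xi,\qquad u(t_1)-u(x)=(3+4a)\xi .$$
Each $u(t_i)$ is $O(\varepsilon)$ because $d(t_i)\ge\varepsilon^{-2}$. It follows that $u(x)$ and $v(x)$ are $O(\varepsilon)$.

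If all four tails at level $j$ avoid $Y$, then $\lambda_j=O(\varepsilon)$. This contradicts (8) when $\varepsilon$ is a sufficiently small multiple of $\gamma^k$. So each of the $k$ levels has a center in one of its tails. ∎

### 5.2 Adjacent unknown vertices

On $\mathcal C_M$, a fixed accuracy in the maximum norm needs only a bounded number of kernels. This is no longer true if we assume only that every unknown vertex has a known neighbor, that is, that the fill distance is one.

**Theorem 5.2.** *For every $\delta>0$, there are $q$ and $c_\delta>0$ with the following property. Every unweighted complete $q$-ary tree of height $k\ge3$ has a set $X$ of fill distance one, containing the root $o$, such that*
$$Y\subset X,\quad s\in S(Y),\quad \|\chi-s\|_\infty\le\tfrac14\quad\Longrightarrow\quad |Y|\ge c_\delta N^{1/(2+\delta)}.$$

*Proof.* Choose a multiple $q\ge16$ of eight with $3q^2(8/q)^{2+\delta}\le1/2$. Give each vertex of height at least three exactly $q/8$ unknown children, and let all remaining vertices be known.

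At most a quarter of the neighbors of any vertex are unknown, and $Pe_o\le1/q$. On $U$ we have $\chi=2P\chi-P^2\chi$. Thus $\mu=\max_U|\chi|$ satisfies $\mu\le3(\mu/4+1/q)$, so $\mu\le1$ and $\Delta\chi(o)\ge3/4$.

In the variables of Section 2.1, the hypothesis gives $|u-\chi|\le1/4$ on $B(1)$ and $\|u\|_\infty\le1+\sqrt q$. Hence $v=\Delta u$ satisfies $v(o)\ge1/4$. In particular, $u$ is not constant and $Y$ is nonempty.

Let $\mathcal T_x$ be the subtree rooted at $x$, and put
$$n_x=|\mathcal T_x\cap Y|,\qquad \varphi(x)=q^{\operatorname{ht}(x)}|v(x)|/\|u\|_\infty .$$
We prove by induction on the height that
$$\varphi(x)\le2q^2+6q^5n_x^{2+\delta}. \tag{9}$$
For heights at most two, use $|v|\le2\|u\|_\infty$. At greater heights, if $n_x=0$, then $v$ is constant on $\mathcal T_x$. Applying (1) to an edge from $x$ to a child gives $\varphi(x)\le2q$.

Otherwise, choose an unknown child $y$ with $n_y\le8n_x/q$. With $z$ ranging over the children of $y$, we have $v(x)=(q+1)v(y)-\sum_zv(z)$ and $\sum_zn_z^{2+\delta}\le n_y^{2+\delta}$. Therefore
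$$
\varphi(x)\le2q^2\varphi(y)+q^2\sum_z\varphi(z)
\le3q^5+3q^2\cdot6q^5n_y^{2+\delta}\le6q^5n_x^{2+\delta}.
$$
This proves (9). At the root, it gives $N\le2q^k\le C_q|Y|^{2+\delta}$. ∎

## 6 Discussion

For the kernel $(L^\dagger)^2$, the answer to the local Lagrange conjecture depends on the norm and on how the footprint is measured. On $\mathcal C_M$, a fixed accuracy in the native semi-norm needs only a bounded radius. The same is true in the maximum norm after the modification of Section 4.1. The original construction needs a logarithmic radius in $\ell_p$, with the constant given by Theorem 3.3.

In $\ell_2$, no choice of centers achieves a polylogarithmic number of kernels for all degree bounds. The sharp exponent over these classes is $1/2$, and it becomes $1$ when the weights are unrestricted. Exponential decay of a Lagrange function and its coefficients therefore does not guarantee a short kernel expansion.

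Our lower bounds are worst-case statements about one center, and they leave open the average footprint over all centers. We have not determined the exact exponent for a fixed degree bound $M$, or the rate of $\sigma_n(\chi)_p$ for $1\le p<2$. Higher powers of $L^\dagger$ also remain to be treated, since our upper bounds use the identity (2).

## Appendix A. Two elementary inequalities

The first inequality is a version of the known $O(N^3)$ bound for the squared biharmonic distance; see [2].

**Lemma A.1.** *On $\mathcal C_M$, if $g(o)=0$, then $\|g\|_\infty\le2MN^{3/2}\|\Delta g\|$.*

*Proof.* Apply the Cauchy–Schwarz inequality along a path from $o$ to a point where $|g|$ is largest. Using $w\ge1$ and $d\le2M$, we get
$$
\|g\|_\infty^2\le N\sum_{\text{edges }xy}w(x,y)\big(g(x)-g(y)\big)^2
=N\sum_xd(x)g(x)\Delta g(x)\le2MN^{3/2}\|g\|_\infty\|\Delta g\| .\qquad∎
$$

**Lemma A.2.** *Let $R\ge3$, and let $g$ be a sequence on $\{0,\dots,R\}$ with constant second difference $-2\xi$. Then*
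$$|g(0)|+|\xi|R^2\le\frac CR\sum_{i=1}^R|g(i)| .$$

*Proof.* The sequence is a polynomial of degree at most two, and its quadratic coefficient is $-\xi$. Let $r=\lfloor R/3\rfloor\ge R/5$. For $1\le i\le r$, polynomial interpolation at $i$, $i+r$ and $i+2r$ gives
$$|g(0)|+|\xi|r^2\le C\big(|g(i)|+|g(i+r)|+|g(i+2r)|\big).$$
The constant is absolute because $0$ is within distance $r$ of $i$. Averaging over $i$ gives the result. ∎
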